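\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathbb D}
\newcommand{\h}{\mathsf H}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Number of Local Solutions\\ to Wilkinson's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the local minimizers of the Frobenius distance from an $n\times n$ matrix to the set of matrices with a multiple eigenvalue. For complex matrices and perturbations, we prove that the largest possible number $L(n)$ of strict local minimizers satisfies
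$$
n^3/108-O(n^2)\le L(n)\le n(n-1)^2/2\,.
$$
The lower bound comes from matrices for which the $2$-norm of the resolvent has cubically many local minima. For real matrices and real perturbations that create a single double defective eigenvalue, the corresponding number lies between $\lfloor (n-1)^2/8\rfloor$ and $n(n-1)$. In both cases the order of growth is that of the degree of the distance equation of Uteshev, Kalinina and Goncharova. We also construct real matrices of even order $n$ with at least $n^3/864-O(n^2)$ strict local minimizers given by real perturbations of rank $2$.

\textbf{Keywords:} Wilkinson's problem, distance equation, local minimum, resolvent norm, pseudospectrum

\textbf{MSC 2020:} 15A18, 15A60, 14P05, 58K05
\end{abstract}

\section{Introduction}

Wilkinson \cite{Wilkinson} asked how far a matrix with simple eigenvalues is from having a multiple one. Let $\K$ be $\R$ or $\CC$, and let $\D_\K\subset\K^{n\times n}$ be the set of matrices with a multiple (possibly non-real) eigenvalue. For $A\in\K^{n\times n}$ and the Frobenius norm, the problem is to minimize
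$$
\rho(B):=\|B-A\|^2\quad\mbox{over}\ B\in\D_\K\,.
$$

{\bf Definition.} A (strict) {\it local solution} for $A$ over $\K$ is a (strict) local minimizer of $\rho$ on $\D_\K$. It is {\it regular} if it belongs to the set $\D^\circ_\K$ of matrices with exactly one multiple eigenvalue, this eigenvalue having algebraic multiplicity $2$ and geometric multiplicity $1$.

\medskip

Most approaches to the problem use the singular values
$$
s_1(\lambda)\le s_2(\lambda)\le\dots\le s_n(\lambda)
$$
of $\lambda I-A$. In \cite{LipEdel}, the nearest matrix is related to the critical points of $s_1$. In \cite{AlamBora,ABBO}, the distance over $\CC$ is identified with the first level at which two components of the pseudospectrum $\{\lambda : s_1(\lambda)\le\varepsilon\}$ meet. The meeting point is a saddle of $s_1$, possibly a nonsmooth one. Algorithms have been based on Newton's method \cite{AkFrSp,ABBO}, on mountain passes \cite{LewisPang} and on matrix differential equations \cite{BGMN}; see \cite[Section 8.2]{NofPol} for a recent survey. These iterations are local, so it matters how many local solutions there can be.

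An algebraic approach is developed by Uteshev, Kalinina and Goncharova \cite{UKG}. For real $A$, the critical values of $\rho$ that come from real rank $1$ perturbations satisfy their {\it distance equation} $\mathcal F(z)=0$, of degree $n(n-1)$. For complex perturbations they announce a second equation $\widetilde{\mathcal F}(z)=0$, of degree $n(n-1)(n-2)/2$. Their tables show that many zeros can be real: $288$ out of $380$ for one of Kahan's matrices of order $20$. A real zero, however, need not come from a local minimum. We ask whether the quadratic and cubic degrees reflect the number of actual local solutions.

One might expect that they do not. A pseudospectrum has at most $n$ components, so only $n-1$ mergers occur as $\varepsilon$ grows. We shall see that, for generic complex $A$, the remaining local solutions are as numerous as the local minima of the resolvent norm
$$
\mathcal R_A(\lambda):=\|(\lambda I-A)^{-1}\|_2=1/s_1(\lambda)\,.
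$$
For a normal matrix these minima are vertices of the Voronoi diagram of the spectrum, and there are fewer than $2n$ of them. Conditions for a local minimum of $\mathcal R_A$, with examples, are given in \cite{CGJK}. In \cite{PalYak}, pseudospectra of essentially arbitrary shape are obtained by letting the order of the matrix grow. In \cite{BLO}, the number of components of a pseudospectrum of a rectangular matrix is bounded quadratically. We know of no earlier superlinear lower bound for the number of local solutions, or for the number of local minima of $\mathcal R_A$.

The present paper shows that both orders of growth are attained. After the preliminaries of Section \ref{SPrelim}, we compute in Section \ref{SIndex} the Morse indices of the critical points of $\rho$ for generic $A$. In Section \ref{SUpper}, we prove that every matrix has at most $n(n-1)^2/2$ strict local solutions over $\CC$, and that every real matrix has at most $n(n-1)$ strict regular ones over $\R$.

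Section \ref{SConstr} contains the main construction. It takes the pattern of extrema of the norm of a polynomial column and repeats it $m$ times, at $m$ different heights. The order of the resulting matrix depends on the sum of the degree and a multiple of $m$, whereas a direct sum would require their product.

In Section \ref{SReal}, this gives real matrices with $\lfloor(n-1)^2/8\rfloor$ strict regular local solutions. In Section \ref{SComplex}, we prove the main result: on an open set of complex matrices, both the number of local minima of $\mathcal R_A$ and the number of strict local solutions are at least
$$
n^3/108-O(n^2)\,.
$$
That many local solutions can also be made worse than the global one by any prescribed factor.

In Section \ref{SRank2}, we transfer the cubic lower bound to real matrices of even order, both for complex perturbations and for real perturbations of rank $2$.

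{\bf Notation.} Throughout, $n\ge2$ and $\beta:=\dim_\R\K$. We write $f_A$ for the characteristic polynomial, ${}^\h$ for the Hermitian transpose, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $d(A,\D_\K)$ for the distance. The functions $z_j(\lambda):=s_j(\lambda)^2$ are considered for $\lambda\in\K$. The index $\ind$ of a nondegenerate critical point is the number of negative squares of the real Hessian.

\section{Algebraic Preliminaries}
\label{SPrelim}

We first recall the local structure of $\D_\K$. The double eigenvalue of a matrix in $\D^\circ_\R$ is necessarily real.

\begin{theorem}\label{ThLocal}
Let $B_0\in\D^\circ_\K$ have the double eigenvalue $\lambda_0$, with unit right and left eigenvectors $V,U\in\K^n$. Then $U^\h V=0$. Near $B_0$ there are $\K$-analytic coordinates $(\mu,\Delta,y)\in\K\times\K\times\K^{n^2-2}$ in which the two eigenvalues close to $\lambda_0$ are $\mu\pm\sqrt\Delta$. Both $\D_\K$ and $\D^\circ_\K$ are given there by $\Delta=0$, and their normal space at $B_0$ is $\K\, UV^\h$.
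\end{theorem}

\textbf{Proof.} The vector $V$ lies in the range of $B_0-\lambda_0I$, so $U^\h V=0$. Near $B_0$ there is an analytic factorization
$$
f_B(\lambda)=[(\lambda-\mu)^2-\Delta]\,g_B(\lambda),\qquad g_{B_0}(\lambda_0)\ne0\,,
$$
where $g_B$ has simple zeros. Put $\lambda=\lambda_0$ and differentiate in $B$ at $B_0$. Since $\adj(\lambda_0I-B_0)$ is a nonzero multiple of $VU^\h$, we get $d\Delta(X)=c\,U^\h XV$ with $c\ne0$. Also $d\mu(I)=1$ and $d\Delta(I)=0$. Hence $\mu,\Delta$ can be completed to a coordinate system, and the other claims follow. \qed

\begin{theorem}\label{ThGeneric}
Almost every $A\in\K^{n\times n}$ has the following properties.
\begin{itemize}
\item[(G1)] Its eigenvalues are simple, and $s_1(\lambda)<\dots<s_n(\lambda)$ for all $\lambda\in\K$.
\item[(G2)] Let $U,V\in\K^n$ be orthonormal, $B-A\in\K\,UV^\h$, $BV=\lambda V$ and $U^\h B=\lambda U^\h$. Then $B\in\D^\circ_\K$.
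\item[(G3)] All critical points of $\rho$ on $\D^\circ_\K$ are nondegenerate.
\item[(G4)] If $\K=\CC$, all local solutions are regular.
\end{itemize}
\end{theorem}

\textbf{Proof.} All dimensions in this proof are real dimensions of semialgebraic sets.

(G1) Hermitian matrices over $\K$ with a multiple eigenvalue have codimension $\beta+1$ \cite{vNW}. By polar decomposition, matrices with a multiple singular value have codimension at least $\beta+1$. Their translates by $\K I$ form a set of codimension at least $1$.

(G2) The pairs of orthogonal lines $\K U,\K V$ form a manifold of dimension $\beta(2n-3)$. For each pair, let $\mathbb L_{U,V}$ be the linear space of matrices $B$ such that $BV=\lambda V$ and $U^\h B=\lambda U^\h$ for some $\lambda$. In an orthonormal basis $V,\dots,U$ these matrices are
$$
\begin{bmatrix}\lambda&*&*\\0&*&*\\0&0&\lambda\end{bmatrix},
$$
so $\dim\mathbb L_{U,V}=\beta(n^2-2n+2)$. Those not in $\D^\circ_\K$ lie in a proper $\K$-algebraic subset. Thus the triples $(\K U,\K V,B)$ with $B\in\mathbb L_{U,V}\setminus\D^\circ_\K$ have dimension at most $\beta(n^2-2)$. The matrices in $B+\K\,UV^\h$ for such triples fill a set of dimension at most $\beta(n^2-1)$.

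(G3) This holds for the squared distance to any submanifold \cite[Theorem 6.6]{Milnor}.

(G4) By Schur's theorem, each $B\in\D_\CC$ lies in some $\mathbb L_{U,V}$. Therefore
\begin{equation}\label{codim}
\dim(\D_\CC\setminus\D^\circ_\CC)\le2(n^2-2)\,.
\end{equation}
Fix $B\in\D_\CC$, and let $\varphi$ be the lowest homogeneous term of the Taylor expansion at $B$ of the discriminant of the characteristic polynomial. By Hurwitz's theorem, every zero $X$ of $\varphi$ is a limit of matrices $X_t$ with $B+tX_t\in\D_\CC$ and $t\downarrow0$. If $B$ is a local solution for $A$, it follows that $\Re\tr(X^\h(B-A))\ge0$. The zero set of $\varphi$ is invariant under complex scalings and spans at least a hyperplane. So $B-A$ is orthogonal to it, and lies in a complex line determined by $B$. By (\ref{codim}), the matrices $A$ with a non-regular local solution have dimension at most $2n^2-2$. \qed

We call $A$ {\it generic} if it satisfies (G1)--(G4).

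{\bf Remark.} A strict local solution has arbitrarily small compact neighborhoods in $\D_\K$ on whose boundaries $\rho$ is larger than at the solution. This inequality survives small changes of $A$. Hence, if $A$ has $\ell$ strict (regular) local solutions, every nearby matrix has at least $\ell$ (regular) local solutions. Upper bounds for strict local solutions therefore need only be proved on a dense set of generic matrices. Nondegenerate regular local solutions persist as nondegenerate ones, by the implicit function theorem.

\section{Local Solutions and Singular Values}
\label{SIndex}

The correspondence between critical points in the next theorem is the one used in \cite{AlamBora,LipEdel,UKG}. We need to follow it to second order.

\begin{theorem}\label{ThIndex}
Let $A$ be generic. The critical points $B_0$ of $\rho$ on $\D^\circ_\K$ correspond bijectively to the pairs $(j,\lambda_0)$ such that $\lambda_0$ is a critical point of $z_j$ with $z_j(\lambda_0)>0$. Here $B_0-A$ has rank $1$ and $\rho(B_0)=z_j(\lambda_0)$. Each such critical point of $z_j$ is nondegenerate, and
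\begin{equation}\label{index}
\ind_{B_0}\rho+\nu=\beta(j-1)+\ind_{\lambda_0}z_j\,,
\end{equation}
where $\nu=1$ if $\K=\CC$, and $\nu\in\{0,1\}$ if $\K=\R$.
\end{theorem}

\textbf{Proof.} By (G1), the functions $z_j$ are real analytic. If $s_j(\lambda)>0$, take unit vectors with
\begin{equation}\label{sing}
(\lambda I-A)V=s_jU,\qquad U^\h(\lambda I-A)=s_jV^\h\,,
\end{equation}
and put $B_j(\lambda):=A+s_jUV^\h$. Then $V$ and $U$ are right and left eigenvectors of $B_j(\lambda)$ for $\lambda$, and $ds_j=\Re(U^\h V\,d\lambda)$. So $\lambda_0$ is critical exactly when $U^\h V=0$. In this case $B_0=B_j(\lambda_0)$ lies in $\D^\circ_\K$ by (G2), and it is critical for $\rho$ by Theorem \ref{ThLocal}.

Conversely, let $B_0$ be critical for $\rho$, with double eigenvalue $\lambda_0$. By Theorem \ref{ThLocal}, $B_0-A=sUV^\h$, where $s>0$ after a change of the phase of $U$. This gives (\ref{sing}) at $\lambda_0$, with $U^\h V=0$, for a unique $j$.

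To prove (\ref{index}), we compute in two ways the Hessian of $\rho$ at $(\lambda_0,B_0)$ on the set
$$
S:=\{(\lambda,B):\det(\lambda I-B)=0\}\,.
$$
By Theorem \ref{ThLocal}, $S$ is locally a manifold with coordinates $(t,\mu,y)$, where $\lambda=\mu+t$ and $\Delta=t^2$. At $B_0$ we have $d\rho=\Re(\alpha\,d\Delta)$, with $\alpha\ne0$ because $B_0\ne A$. Hence, on $S$,
$$
\rho=\rho(B_0)+Q+\Re(\alpha t^2)+\mbox{terms of order at least }3\,,
$$
where $Q$ is the quadratic part of $\rho$ on $\D^\circ_\K$, in the variables $(\mu,y)$. By (G3), the Hessian on $S$ is nondegenerate. Its index is $\ind_{B_0}\rho+\nu$, where $\nu$ is the index of $\Re(\alpha t^2)$ on $\K$.

On the other hand, the projection $(\lambda,B)\mapsto\lambda$ is locally a submersion on $S$. In bases of singular vectors, $\lambda_0I-A=\diag(s_j,\Sigma)$ and $\lambda_0I-B_0=\diag(0,\Sigma)$. The matrix $\Sigma$ is invertible since $B_0\in\D^\circ_\K$. The fiber over $\lambda_0$ is parametrized by
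$$
\lambda_0I-B=\begin{bmatrix}a^\h(\Sigma+X)^{-1}b&a^\h\\ b&\Sigma+X\end{bmatrix},
$$
and on it, up to terms of order at least $3$,
$$
\rho=s_j^2+\|X\|^2+\sum_{i\ne j}\left(|a_i|^2+|b_i|^2-2\,\frac{s_j}{s_i}\,\Re(\overline{a_i}b_i)\right).
$$
This quadratic form is nondegenerate of index $\beta(j-1)$; the computation is the usual one for low rank approximation, cf.\ \cite[Theorem 12]{TKB}. For the same reason, $B_j(\lambda)$ is a critical point on the fiber over each nearby $\lambda$, with value $z_j(\lambda)$. In fiber coordinates centered at $B_j(\lambda)$ the mixed second derivatives vanish. So the Hessian on $S$ is the direct sum of the Hessian on the fiber and the Hessian of $z_j$. Comparing the two computations proves the theorem. \qed

\begin{cor}\label{CorC}
Let $A\in\CC^{n\times n}$ be generic. Its local solutions correspond bijectively to the saddle points of $z_1$. Their number is $n-1+h(A)$, where $h(A)$ is the number of local minima of $\mathcal R_A$.
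\end{cor}

\textbf{Proof.} By (G3), (G4) and (\ref{index}), local solutions are characterized by $2(j-1)+\ind z_j=1$, that is, by $j=1$ and $\ind z_1=1$. Formula (\ref{index}) also excludes positive local minima of $z_1$. The $n$ zeros of $z_1=|f_A|^2/(z_2\cdots z_n)$ are nondegenerate minima. The other critical points satisfy $\lambda=U^\h AU$, so they lie in a bounded set. Thus $z_1$ is a proper Morse function on the plane with finitely many critical points. It has $n$ minima and $h(A)$ maxima, and the Euler characteristic of the plane is $1$. \qed

For $\K=\R$, the right-hand side of (\ref{index}) vanishes at a local minimum of $z_1$. This gives

\begin{cor}\label{CorR}
Let $A\in\R^{n\times n}$ be generic. Distinct finite local maxima of $\mathcal R_A$ on the real line give distinct nondegenerate regular local solutions over $\R$.
\end{cor}

\section{Upper Bounds}
\label{SUpper}

\begin{theorem}\label{ThUpper}
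Every $A\in\CC^{n\times n}$ has at most $n(n-1)^2/2$ strict local solutions over $\CC$. Every $A\in\R^{n\times n}$ has at most $n(n-1)$ strict regular local solutions over $\R$.
\end{theorem}

\textbf{Proof.} By the remark in Section \ref{SPrelim}, we may assume that $A$ is generic and impose further open dense conditions. Let $\K=\CC$. Replace $\overline\lambda$ by an independent variable $\xi$ and put
$$
\Theta(\lambda,\xi,z):=\det[(\lambda I-A)(\xi I-A^\h)-zI]=P(\lambda,\xi,\lambda\xi-z)\,,
$$
where $P(\lambda,\xi,w):=\det(wI-\lambda A^\h-\xi A+AA^\h)$. In the variables $(\lambda,\xi,w)$, the system $\Theta=\Theta'_\lambda=\Theta'_\xi=0$ consists of three equations of degree $n$:
\begin{equation}\label{system}
P=0,\qquad P'_\lambda+\xi P'_w=0,\qquad P'_\xi+\lambda P'_w=0\,.
\end{equation}
By the refined B\'ezout theorem \cite[Example 12.3.1]{Fulton}, the degrees of the irreducible components of its solution set in $\CC\mathbb P^3$ sum to at most $n^3$. We exhibit three disjoint groups of components.

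First, each pair $(j,\lambda_0)$ of Theorem \ref{ThIndex} gives the solution $\lambda=\lambda_0$, $\xi=\overline{\lambda_0}$, $z=z_j(\lambda_0)$. It is isolated, since $\Theta'_z\ne0$ there and the implicit function $z(\lambda,\xi)$ has a nondegenerate critical point.

Second, write $A=C\diag(\lambda_1,\dots,\lambda_n)C^{-1}$. We have
$$
\Theta=f_A(\lambda)f_{A^\h}(\xi)-z\,g(\lambda,\xi)+O(z^2),\qquad
g:=\tr[\adj(\xi I-A^\h)\adj(\lambda I-A)]\,.
$$
The number $g(\lambda_i,\overline{\lambda_k})$ is a nonzero multiple of $(C^\h C)_{ki}((C^\h C)^{-1})_{ik}$, so we may assume that it is nonzero for all $i,k$. Then the implicit function $z(\lambda,\xi)$ starts with a nonzero multiple of $(\lambda-\lambda_i)(\xi-\overline{\lambda_k})$. This gives $n^2$ isolated solutions with $z=0$.

Third, the solutions of (\ref{system}) at infinity are the points $(\lambda:\xi:w)$ for which $w$ is a multiple eigenvalue of $\lambda A^\h+\xi A$. The discriminant of the characteristic polynomial is a form of degree $n(n-1)$ on $\CC^{n\times n}$. It is square-free by Theorem \ref{ThLocal} and (\ref{codim}), so it has $n(n-1)$ distinct zeros on a general pencil. The pairs $(A^\h,A)$ are Zariski dense among all pairs of matrices, and we may assume that our pencil is general. Then the solutions at infinity form a finite set of at least $n(n-1)$ points. A component containing such points is a point or a curve, and it contains no more of them than its degree.

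It follows that the number of pairs $(j,\lambda_0)$ is at most
\begin{equation}\label{total}
n^3-n^2-n(n-1)=n(n-1)^2\,.
\end{equation}
Let $\ell$ be the number of local solutions. By Corollary \ref{CorC}, $z_1$ has $\ell$ saddles and $\ell-n+1$ maxima. Each of $z_2,\dots,z_n$ has a positive minimum. Hence $2\ell\le n(n-1)^2$.

For $\K=\R$, put $\xi=\lambda$ and $p(\lambda,w):=P(\lambda,\lambda,w)$. The pairs $(j,\lambda_0)$ give isolated solutions of $p=p'_\lambda+2\lambda p'_w=0$, and there are at most $n^2$ isolated solutions. As above, $n$ of them have $z=0$, provided that the resultant of $f_A(\lambda)$ and $g(\lambda,\lambda)$ is nonzero. This is an open dense condition, since it holds for diagonal matrices with distinct entries. At most $n^2-n$ pairs remain. \qed

{\bf Remark.} The number (\ref{total}) equals $\deg\mathcal F+2\deg\widetilde{\mathcal F}$ for the degrees stated in \cite{UKG}.

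\section{Construction of the Matrices}
\label{SConstr}

{\bf Definition.} A compact set $W\subset\K$ is a {\it well} of a real function $F$, continuous on $W$, if $\min_WF<\min_{\partial W}F$. It is a {\it peak} of $F$ if it is a well of $-F$.

\medskip

A well contains a local minimum of $F$ in its interior. It remains a well if $F$ is composed with a continuous strictly increasing function, or is changed by a sufficiently small amount uniformly on $W$.

The next theorem repeats the wells of one polynomial column as often as we wish without raising the degree.

\begin{theorem}\label{ThStack}
Let $\gamma:\K\to\K^r$ be a polynomial column of degree at most $\kappa$ with $\gamma(0)=0$. Suppose that $\|\gamma\|^2$ has $N$ disjoint wells, on which $\|\gamma\|>1$. Then for every $m\ge1$ there are a polynomial column $q:\K\to\K^{rm}$ of degree at most $\kappa$ and a matrix
$$
T=\diag(t_1I_r,\dots,t_mI_r),\qquad 0=t_1<\dots<t_m\,,
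$$
such that the largest eigenvalue $\Lambda(\lambda)$ of $q(\lambda)q(\lambda)^\h-T$ has $mN$ disjoint wells. The same holds with peaks in place of wells.
\end{theorem}

\textbf{Proof.} For $m=1$ take $q=\gamma$, so that $\Lambda=\|\gamma\|^2$. Suppose that $q$ and $T$ have been found for some $m$. Note that $\Lambda\ge0$, because $t_1=0$. For $\omega>0$ and $t>t_m$ put
$$
\widehat q(\lambda):=\begin{bmatrix}q(\lambda)\\ \sqrt t\,\gamma(\lambda/\omega)\end{bmatrix},\qquad
\widehat T:=\diag(T,tI_r)\,,
$$
and let $\widehat\Lambda$ be the corresponding largest eigenvalue.

Suppose that $\|\gamma(\lambda/\omega)\|\le\theta$, where $0<\theta<1$. Let $x\in\K^{rm}$ and $y\in\K^r$ satisfy $\|x\|^2+\|y\|^2=1$. The inequality $(a+b)^2\le a^2/(1-\theta^2)+b^2/\theta^2$ gives
$$
\left|x^\h q(\lambda)+\sqrt t\,y^\h\gamma(\lambda/\omega)\right|^2\le\frac{|x^\h q(\lambda)|^2}{1-\theta^2}+t\|y\|^2\,.
$$
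Subtract $x^\h Tx+t\|y\|^2$ and maximize, using $\Lambda\|x\|^2\le\Lambda$. This proves the upper bound in
\begin{equation}\label{old}
\Lambda(\lambda)\le\widehat\Lambda(\lambda)\le\Lambda(\lambda)+\frac{\theta^2}{1-\theta^2}\,\|q(\lambda)\|^2\,,
\end{equation}
and the lower bound follows by taking $y=0$. These bounds do not depend on $t$.

Since $\gamma(0)=0$, on the $mN$ wells of $\Lambda$ we may let $\theta\to0$ as $\omega\to\infty$. Fix $\omega$ so large that, by (\ref{old}), they are wells of $\widehat\Lambda$ for every $t$. The wells $W_1,\dots,W_N$ of $\|\gamma\|^2$ do not contain $0$. So we may also require that the sets $\omega W_i$ be disjoint from the wells of $\Lambda$.

Now let $t\to\infty$. Uniformly for $\lambda\in W_i$,
$$
t^{-1}\left[\widehat q(\omega\lambda)\widehat q(\omega\lambda)^\h-\widehat T\right]\longrightarrow
\diag\left(0,\ \gamma(\lambda)\gamma(\lambda)^\h-I_r\right).
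$$
As $\|\gamma\|>1$ on $W_i$, it follows that $\widehat\Lambda(\omega\lambda)/t\to\|\gamma(\lambda)\|^2-1$. For large $t$, the sets $\omega W_i$ are therefore $N$ further wells of $\widehat\Lambda$. The proof for peaks is identical. \qed

To pass to resolvents, we use a rescaled form of the standard state space realization of a polynomial column. Its size depends on the degree and on the length of the column only through their sum.

\begin{theorem}\label{ThRealize}
Let $G(\lambda)=[\,D\mid q(\lambda)\,]$, where $D\in\K^{p\times p'}$ is constant and $q:\K\to\K^p$ is a polynomial column of degree at most $\kappa$, with $\kappa\ge1$. Let $n\ge p+p'+\kappa+1$, and let $\Omega\subset\K$ be compact. Then $\|G(\lambda)\|_2$ is a uniform limit on $\Omega$ of functions $c\,\mathcal R_A(\lambda)$, where $c>0$ and $A\in\K^{n\times n}$ has a single eigenvalue, which lies outside $\Omega$.
\end{theorem}

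\textbf{Proof.} Write $q=q_0+q_1\lambda+\dots+q_\kappa\lambda^\kappa$ and $C:=[q_1,\dots,q_\kappa]$. Let $J$ be the $\kappa\times\kappa$ shift matrix, with $Je_i=e_{i+1}$ for $i<\kappa$ and $Je_\kappa=0$. Let $E:=e_1e_{p'+1}^\top$ be of size $\kappa\times(p'+1)$. For $M>1$ consider the nilpotent matrix
$$
Z:=\begin{bmatrix}0&MC&M^2G(0)\\0&J&ME\\0&0&0\end{bmatrix}
$$
with diagonal blocks of orders $p,\kappa,p'+1$. The upper right block of $Z(I-\lambda Z)^{-1}=Z+\lambda Z^2+\cdots$ equals
$$
M^2\Big(G(0)+\sum_{i=1}^\kappa\lambda^iCJ^{i-1}E\Big)=M^2G(\lambda)\,,
$$
and the other blocks are $O(M)$ on $\Omega$. Hence $M^{-2}\|Z(I-\lambda Z)^{-1}\|_2\to\|G(\lambda)\|_2$ uniformly on $\Omega$ as $M\to\infty$. Padding $Z$ with zeros to order $n$ does not change this norm.

Fix $M$, and put $Z_\epsilon:=Z+\epsilon I$ and $A:=Z_\epsilon^{-1}$ for $\epsilon>0$. The only eigenvalue of $A$ is $1/\epsilon$. As $\epsilon\to0$,
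$$
(A-\lambda I)^{-1}=Z_\epsilon(I-\lambda Z_\epsilon)^{-1}\longrightarrow Z(I-\lambda Z)^{-1}
$$
uniformly on $\Omega$. \qed

\begin{cor}\label{CorConstr}
Let $\gamma$ be as in Theorem \ref{ThStack}, and let $n\ge r(2m-1)+\kappa+1$. Then there are $A_0\in\D_\K$ and a set $\Omega=\{\lambda\in\K:|\lambda|\le R\}$, free of eigenvalues of $A_0$, such that $\mathcal R_{A_0}$ has $mN$ disjoint wells (respectively, peaks) in $\Omega$.
\end{cor}

\textbf{Proof.} Take $q,T$ from Theorem \ref{ThStack}, and choose $\Omega$ to contain the wells (peaks) of $\Lambda$. We can write $t_mI-T=DD^\h$ with $D$ of size $rm\times r(m-1)$. For $G=[\,D\mid q\,]$ we get $\|G\|_2^2=t_m+\Lambda$. Now apply Theorem \ref{ThRealize}. \qed

\section{Real Perturbations of Rank 1}
\label{SReal}

\begin{theorem}\label{ThReal}
For $n\ge4$ there is a nonempty open set of matrices $A\in\R^{n\times n}$ with at least $\lfloor(n-1)^2/8\rfloor$ strict regular local solutions over $\R$, each given by a perturbation of rank $1$.
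\end{theorem}

\textbf{Proof.} Choose $m\ge1$ with $|n-1-4m|\le2$, and put $\kappa:=n-2m$. Then
$$
m(\kappa-1)=\frac{(n-1)^2-(n-1-4m)^2}8=\left\lfloor\frac{(n-1)^2}8\right\rfloor .
$$
Let $\mathcal T_\kappa$ be the Chebyshev polynomial of degree $\kappa$, and $x_0$ one of its zeros. The polynomial $\gamma(\lambda):=2\mathcal T_\kappa(\lambda+x_0)$ vanishes at $0$, and $\gamma^2$ has $\kappa-1$ strict local maxima with value $4$. Small intervals around them are peaks on which $|\gamma|>1$.

Corollary \ref{CorConstr} with $r=1$ gives $A_0\in\R^{n\times n}$ such that $\mathcal R_{A_0}$ has $m(\kappa-1)$ disjoint peaks on $\R$. They remain peaks for a generic $A$ close to $A_0$. By Corollary \ref{CorR}, this $A$ has $m(\kappa-1)$ nondegenerate regular local solutions, and they persist in a neighborhood of $A$. The perturbations have rank $1$ by Theorem \ref{ThLocal}. \qed

\section{Complex Perturbations}
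\label{SComplex}

In the plane, a single polynomial column can have quadratically many wells. To get them we intersect two pencils of lines, an idea taken from Wilmshurst's harmonic polynomials with many zeros \cite{Wilmshurst}.

\begin{example}\label{ExLines}
For $k\ge2$, find a polynomial column $\gamma:\CC\to\CC^2$ of degree at most $2k+1$ that satisfies the assumptions of Theorem \ref{ThStack} with $k(k-1)$ wells.
\end{example}

\textbf{Solution.} Put $u:=\lambda^k$ and $v:=(\lambda-1)^{2k}$. The set $\Re u=0$ consists of $k$ lines through $0$, whose angles with the real axis are the odd multiples of $\pi/(2k)$. The set $\Re v=0$ consists of $2k$ lines through $1$, whose angles are the odd multiples of $\pi/(4k)$. No line of the first family passes through $1$ or is parallel to a line of the second.

Thus, on each line of the first family, $\Re v$ is a polynomial of degree $2k$ with $2k$ simple zeros. It is negative on at least $k-1$ of the bounded intervals between them. Since $\Re v(0)=1$, the closures of these intervals do not contain the origin. Consequently the closed set
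$$
\mathcal Z:=\{\lambda:\Re u=0,\ \Re v\le0\}
$$
is a finite disjoint union of segments and rays, with at least $k(k-1)$ segments. Surround that many segments by disjoint compact neighborhoods $W_i$ whose boundaries do not meet $\mathcal Z$. For small $\eta>0$ the function
$$
F:=2(\Re u)^2+\eta\,\Re v
$$
is positive on every $\partial W_i$, by compactness, and negative at the midpoints of the segments.

Fix such an $\eta$. Since $|u|^2+\Re(u^2)=2(\Re u)^2$, the column
\begin{equation}\label{gamma0}
\gamma_0:=\begin{bmatrix}1+\epsilon^2(u^2+\eta v)/2\\ \epsilon u\end{bmatrix}
\end{equation}
satisfies $\|\gamma_0\|^2=1+\epsilon^2F+O(\epsilon^4)$ on the sets $W_i$. For small $\epsilon>0$ we therefore have
\begin{equation}\label{level}
\frac34<\min_{W_i}\|\gamma_0\|<1<\min_{\partial W_i}\|\gamma_0\|\quad\mbox{for all}\ i\,.
\end{equation}
For large $a>0$, the norm of $\gamma_1(\lambda):=2(1-\lambda/a)\gamma_0(\lambda)$ has the same wells and exceeds $1$ on them. The column $\gamma(\lambda):=\gamma_1(\lambda+a)$ vanishes at $0$ and meets all the requirements. \qed

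\begin{theorem}\label{ThMain}
Let $m\ge1$, $k\ge2$, $n\ge4m+2k$ and $K>1$. Put $N:=mk(k-1)$. There is a nonempty open set of matrices $A\in\CC^{n\times n}$ for which
\begin{itemize}
\item[(a)] the resolvent norm $\mathcal R_A$ has at least $N$ local minima;
\item[(b)] there are at least $N+n-1$ strict local solutions over $\CC$;
\item[(c)] at least $N-1$ of these solutions $B$ satisfy $\|B-A\|>K\,d(A,\D_\CC)$.
\end{itemize}
\end{theorem}

\textbf{Proof.} Apply Corollary \ref{CorConstr} to Example \ref{ExLines}, with $r=2$ and $\kappa=2k+1$. We obtain $A_0\in\D_\CC$ and a disc $\Omega$ that contains $N$ disjoint wells of $\mathcal R_{A_0}$ and no eigenvalue of $A_0$. Choose $c>0$ with $1/\mathcal R_{A_0}>2c$ on $\Omega$. Take a generic $A$ with $\|A-A_0\|<c/K$, so close to $A_0$ that the wells persist. Then (a) holds, and (b) follows from Corollary \ref{CorC}.

For this $A$ we have $d(A,\D_\CC)<c/K$, and $s_1>c$ on $\Omega$. Follow the set $\{s_1\ge s\}$ as $s$ decreases. Each local maximum of $s_1$ creates a component. Components merge only at saddles, and each saddle joins at most two of them. At $s=\min_\Omega s_1>c$, the $N$ maxima found in $\Omega$ lie in one component. So at least $N-1$ saddles have $s_1>c$, which gives (c).

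All the local solutions are nondegenerate and the distance is continuous, so (a)--(c) persist in a neighborhood of $A$. \qed

Take $m=\lfloor n/12\rfloor$ and $k=\lfloor n/3\rfloor$, and combine the result with Theorem \ref{ThUpper}.

\begin{cor}\label{CorMain}
The largest number $L(n)$ of strict local solutions for a matrix in $\CC^{n\times n}$ satisfies
$$
n^3/108-O(n^2)\le L(n)\le n(n-1)^2/2\,.
$$
\end{cor}

For instance, $m=10$ and $k=40$ give matrices of order $120$ with at least $15719$ strict local solutions.

The use of many heights in Theorem \ref{ThStack} cannot be avoided, as the next corollary shows. By a {\it hole} of the $\varepsilon$-pseudospectrum we mean a bounded component of $\{\lambda\in\CC:s_1(\lambda)>\varepsilon\}$.

\begin{cor}
A pseudospectrum of a matrix in $\CC^{n\times n}$ has at most $(2n-1)^2$ holes. If $k\ge2$ and $n\ge2k+3$, it can have at least $k(k-1)$ holes.
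\end{cor}

\textbf{Proof.} Each hole contains a peak of $\prod_j(z_j-\varepsilon^2)$, which is a polynomial of degree $2n$ in $\Re\lambda$ and $\Im\lambda$. Adding a small generic linear function keeps these peaks and makes all critical points nondegenerate. B\'ezout's theorem then gives the upper bound. For the lower bound, apply Theorem \ref{ThRealize} with $p'=0$ to the column (\ref{gamma0}), and use the common threshold in (\ref{level}). \qed

{\bf Remark.} Most of the cubically many wells of $\mathcal R_A$ must be shallow. Suppose that a well satisfies $\min_{\partial W}\mathcal R_A\ge(1+\delta)\min_W\mathcal R_A$, and let $p$ be an integer with $(1+\delta)^{2p}>n$. The function $\sum_jz_j^{-p}$ lies between $\mathcal R_A^{2p}$ and $n\mathcal R_A^{2p}$, so $W$ is one of its wells. It is a ratio of polynomials of degree at most $2np$ in $\Re\lambda$ and $\Im\lambda$. By the argument just used, it has at most $(4np)^2$ disjoint wells. For fixed $\delta>0$ this is $O(n^2\log^2n)$.

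\section{Real Perturbations of Rank 2}
\label{SRank2}

In \cite[Section 6]{UKG}, a real matrix of order $4$ is exhibited for which a rank $2$ perturbation, creating two conjugate double eigenvalues, does better than those described by $\mathcal F$. We show that local solutions of this kind can far outnumber the zeros of $\mathcal F$.

\begin{theorem}\label{ThRank2}
Let $A\in\CC^{n\times n}$ be generic, with $\ell$ local solutions. For all large $\tau>0$, the real matrix
$$
A_\tau:=\begin{bmatrix}\Re A&-\Im A-\tau I\\ \Im A+\tau I&\Re A\end{bmatrix}
$$
has at least $\ell$ strict local solutions over $\R$, each with a pair of non-real double eigenvalues and a perturbation of rank $2$. It also has at least $2\ell$ strict local solutions over $\CC$, each with a non-real double eigenvalue.
\end{theorem}

\textbf{Proof.} Apply the unitary similarity with the matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&\ii I\\ I&-\ii I\end{smallmatrix}\right]$, and write the matrices of order $2n$ as
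\begin{equation}\label{blocks}
\begin{bmatrix}X+\ii\tau I&Y\\ Y'&X'-\ii\tau I\end{bmatrix}.
\end{equation}
Real matrices correspond to $X'=\overline X$ and $Y'=\overline Y$. The squared distance from (\ref{blocks}) to the image of $A_\tau$ is
\begin{equation}\label{dist}
\|X-A\|^2+\|X'-\overline A\|^2+\|Y\|^2+\|Y'\|^2\,.
\end{equation}

Let $B$ be a local solution for $A$, with double eigenvalue $\lambda_0$. Fix a small circle around $\lambda_0$ that separates it from the other eigenvalues of $B$. Let $X$ be close to $B$, let $X'$ be bounded, let $Y,Y'$ be small, and let $\tau$ be large. For $\lambda$ inside the circle, $\lambda+\ii\tau$ is an eigenvalue of (\ref{blocks}) exactly when $\lambda$ is a zero of
$$
\det\left[\lambda I-X-Y\big((\lambda+2\ii\tau)I-X'\big)^{-1}Y'\right],
$$
with the same multiplicity. On the circle, this function and its derivative differ from $f_X$ and $f_X'$ by $O(\|Y\|\,\|Y'\|/\tau)$. So it has two zeros inside. By the contour integral formula for their power sums, the square of half their difference is $\Delta(X)+O(\|Y\|\,\|Y'\|/\tau)$, with $\Delta$ as in Theorem \ref{ThLocal}.

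Suppose that the two zeros coincide. Setting the coordinate $\Delta$ of $X$ to zero gives $\widetilde X\in\D_\CC$ near $B$ with $\|X-\widetilde X\|=O(\|Y\|\,\|Y'\|/\tau)$. Therefore
\begin{equation}\label{compare}
\|X-A\|^2\ge\|\widetilde X-A\|^2-C\,\|Y\|\,\|Y'\|/\tau\,,
\end{equation}
where $C$ does not depend on $\tau$. Take $\tau>C$.

Over $\R$, consider the point $X=B$, $Y=0$. Its perturbation $\diag(B-A,\overline{B-A})$ has rank $2$. For large $\tau$, its only multiple eigenvalues are $\lambda_0+\ii\tau$ and the conjugate. Every nearby matrix in $\D_\R$ thus has a double eigenvalue near $\lambda_0+\ii\tau$. By (\ref{compare}), its squared distance (\ref{dist}) is at least
$$
2\|\widetilde X-A\|^2+2(1-C/\tau)\|Y\|^2\ge2\|B-A\|^2\,.
$$
Equality requires $Y=0$ and $X=\widetilde X=B$. So this point is a strict local solution.

Over $\CC$, consider the point $X=B$, $X'=\overline A$, $Y=Y'=0$. Its only multiple eigenvalue is $\lambda_0+\ii\tau$. For a nearby matrix in $\D_\CC$, the quantity (\ref{dist}) is at least
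$$
\|\widetilde X-A\|^2+\|X'-\overline A\|^2+(\|Y\|^2+\|Y'\|^2)/2\,.
$$
So this point is a strict local solution too. Since $A_\tau$ is real, complex conjugation in the original basis gives another $\ell$ solutions, with double eigenvalues in the lower half-plane. \qed

Applying this to a generic matrix of order $n/2$ from Theorem \ref{ThMain}, we obtain

\begin{cor}
For even $n$ there is a matrix in $\R^{n\times n}$ with at least $n^3/864-O(n^2)$ strict local solutions over $\R$ given by rank $2$ perturbations, and at least $n^3/432-O(n^2)$ strict local solutions over $\CC$.
\end{cor}

\section{Conclusion}

We have found the order of growth of the largest number of strict local solutions to Wilkinson's problem in the Frobenius norm. It is $n^3$ over $\CC$, and $n^2$ for regular solutions over $\R$. The degrees of the distance equations in \cite{UKG} thus exceed the worst-case numbers of these local minima only by bounded factors.

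The constants in our lower and upper bounds do not match. The examples use widely separated scales, and they say nothing about typical matrices. For the unrestricted real problem we have proved only a cubic lower bound. It remains open whether the non-regular real local solutions can be still more numerous.

\begin{thebibliography}{99}

\bibitem{AkFrSp} R.~O. Akinola, M.~A. Freitag, A.~Spence. The calculation of the distance to a nearby defective matrix. {\it Numer. Linear Algebra Appl.} 21 (2014), 403--414.

\bibitem{AlamBora} R.~Alam, S.~Bora. On sensitivity of eigenvalues and eigendecompositions of matrices. {\it Linear Algebra Appl.} 396 (2005), 273--301.

\bibitem{ABBO} R.~Alam, S.~Bora, R.~Byers, M.~L. Overton. Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components. {\it Linear Algebra Appl.} 435 (2011), 494--513.

\bibitem{BLO} J.~V. Burke, A.~S. Lewis, M.~L. Overton. Pseudospectral components and the distance to uncontrollability. {\it SIAM J. Matrix Anal. Appl.} 26 (2004), 350--361.

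\bibitem{BGMN} P.~Butt\`a, N.~Guglielmi, M.~Manetta, S.~Noschese. Differential equations for real-structured (and unstructured) defectivity measures. arXiv:1404.3592.

\bibitem{CGJK} H.~D. Cornean, H.~Garde, A.~Jensen, H.~K. Kn\"orr. A local directional growth estimate of the resolvent norm. arXiv:1808.04419.

\bibitem{Fulton} W.~Fulton. {\it Intersection Theory}, 2nd ed. Springer, 1998.

\bibitem{LewisPang} A.~S. Lewis, C.~H.~J. Pang. Level set methods for finding critical points of mountain pass type. arXiv:0906.4466.

\bibitem{LipEdel} R.~A. Lippert, A.~Edelman. The computation and sensitivity of double eigenvalues. In: {\it Advances in Computational Mathematics}, Dekker, 1999, 353--393.

\bibitem{Milnor} J.~Milnor. {\it Morse Theory}. Princeton University Press, 1963.

\bibitem{vNW} J.~von Neumann, E.~Wigner. \"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen. {\it Phys. Z.} 30 (1929), 467--470.

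\bibitem{NofPol} V.~Noferini, F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313.

\bibitem{PalYak} A.~Pal, D.~V. Yakubovich. Infinite-dimensional features of matrices and pseudospectra. arXiv:1609.08325.

\bibitem{TKB} M.~Trager, K.~Kohn, J.~Bruna. Pure and spurious critical points: a geometric study of linear networks. arXiv:1910.01671.

\bibitem{UKG} A.~Yu. Uteshev, E.~A. Kalinina, M.~V. Goncharova. Distance evaluation to the set of defective matrices. arXiv:2303.07235.

\bibitem{Wilkinson} J.~H. Wilkinson. {\it The Algebraic Eigenvalue Problem}. Clarendon Press, 1965.

\bibitem{Wilmshurst} A.~S. Wilmshurst. The valence of harmonic polynomials. {\it Proc. Amer. Math. Soc.} 126 (1998), 2077--2081.

\end{thebibliography}

\end{document}
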